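\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\inp}[2]{\langle #1|#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\pok}{p_{\mathrm{ok}}}
\newcommand{\IC}{\mathrm{IC}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\begin{document}

\title{A Sharp Direct Product Theorem for\\ Bounded-Error Quantum State Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $D_\eps$ be the largest probability with which a measurement can name a state drawn from a known ensemble, if it may abstain but must have error at most $\eps$ conditioned on answering. Gavinsky, Kempe, Regev and de Wolf proved that $D_{\eps/2}(\cA\otimes\cB)=O(D_\eps(\cA)D_\eps(\cB))$ when $\cA$ and $\cB$ are pairs of states and those of $\cA$ are pure. They left the mixed case open. We show that their inequality fails for mixed states for every $0<\eps<1/2$, and that the right error is $\eps^2$. For all finite ensembles of finite-dimensional mixed states,
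\[
D_{\eps_1\cdots\eps_k}(\cE_1\otimes\cdots\otimes\cE_k)\le D_{\eps_1}(\cE_1)\cdots D_{\eps_k}(\cE_k).
\]
This is one case of a bound that covers every joint error and is tight in the worst case, up to a factor depending only on $k$ and the errors. At constant error it gives a strong direct product theorem.

We apply the bound to quantum simultaneous message passing without shared randomness or entanglement. For fixed $k$, and every constant error in $(0,1)$ apart from $k-1$ explicit thresholds, we determine the complexity of $k$-party Index Coordination up to a factor $O(\log n)$. The exponent of $n$ changes at each threshold. Below the first one the complexity is $\Theta(n^{1-1/k})$, where the best previous lower bound was $\Omega(n^{(k-1)/(k+1)})$.
\end{abstract}

\section{Introduction}

\subsection{Identifying several states at once}

Suppose a register holds one of several known quantum states, and we are asked which. When the states are close together, a measurement that always answers is often wrong. It may be far more reliable if it is allowed to output `?'. For instance, the two states
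\[
\ket{\psi_x}=\sqrt{1-\lambda}\,\ket{\bot}+\sqrt{\lambda}\,\ket{x},\qquad x\in\{0,1\},
\]
are nearly equal for small $\lambda$, yet with probability $\lambda$ a measurement in the standard basis reveals $x$ beyond doubt.

In general, an \emph{ensemble} $\cE=(\rho_x)_{x\in\Sigma}$ is a finite family of positive semidefinite matrices whose sum $\rho$ has trace~1. The \emph{label} $x$ occurs with probability $\Tr[\rho_x]$, and the register is then in the state proportional to $\rho_x$. A \emph{pair} is an ensemble with two equally likely labels. A measurement consists of matrices $E_x\succeq0$ with $\sum_xE_x\preceq I$, the remaining outcome being `?'. Its probabilities of answering, and of answering correctly, are
\[
p=\sum_x\Tr[E_x\rho],\qquad \pok=\sum_x\Tr[E_x\rho_x].
\]
The \emph{bounded-error state identification problem} asks for
\[
D_\eps(\cE)=\max\{p:\ \pok\ge(1-\eps)p\}.
\]

Now take $k$ independent registers and ask for all $k$ labels. This is the identification problem for the ensemble $\cE_1\otimes\cdots\otimes\cE_k$, whose members are the tensor products of the individual members. How often can a joint measurement answer? Gavinsky, Kempe, Regev and de Wolf~\cite{gkrw} proved that if $\cA$ is a pair of \emph{pure} states, $\cB$ is any pair, and $0\le\eps<1/2$, then
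\begin{equation}\label{eq:old}
D_{\eps/2}(\cA\otimes\cB)\le O\big(D_\eps(\cA)\,D_\eps(\cB)\big).
\end{equation}
For mixed $\cA$ they obtained a weaker bound, with the trace distance in place of $D_\eps(\cA)$. A direct product theorem for two mixed pairs was the first of their open problems.

Product theorems for mixed states are known at the extremes of the trade-off between error and abstention. Zero error was treated by Gavinsky, Kempe and de Wolf~\cite{gkw}, and for any number of registers by Gupta, Murshid, Russo and Bandyopadhyay~\cite{gmrb} and by Montealegre, Rapaport and Valenzuela~\cite{mrv}. The paper~\cite{gmrb} also covers measurements that never abstain, and Ha and Kim~\cite{hakim} cover measurements of maximum confidence. We know of no improvement on~\cite{gkrw} for general bounded error. In particular, the recent bounded-error lower bound for Index Coordination in~\cite{mrv} still uses the trace distance version.

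We settle the mixed case. Eq.~\eqref{eq:old} turns out to be false for mixed pairs, for every $0<\eps<1/2$, and it remains false with any constant larger than $\eps^2$ in place of $\eps/2$ (Section~\ref{sec:why}). At error exactly $\eps^2$ it holds with constant~1. More generally, for all ensembles and all errors,
\begin{equation}\label{eq:and}
D_{\eps_1\cdots\eps_k}(\cE_1\otimes\cdots\otimes\cE_k)\le D_{\eps_1}(\cE_1)\cdots D_{\eps_k}(\cE_k).
\end{equation}

For large $k$ the error on the left is tiny, so we also want to know what happens at larger errors. Our main result, Theorem~\ref{thm:main}, handles all of them. Choose a random set $S\subseteq[k]$ by including each $j$ independently with probability $\eps_j$. Then for every $\eta>0$ and every $t$,
\begin{equation}\label{eq:quantile}
\Pr_S\Big[\prod_{j\in S}D_{\eps_j}(\cE_j)\le t\Big]\ge\eta
\qquad\Longrightarrow\qquad
D_\eta(\cE_1\otimes\cdots\otimes\cE_k)\le t.
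\end{equation}
For example, if $D_\eps(\cE_j)\le a\le1$ for all $j$, then
\begin{equation}\label{eq:threshold}
D_\eta(\cE_1\otimes\cdots\otimes\cE_k)\le a^d\qquad\text{whenever }0<\eta\le\Pr[\mathrm{Bin}(k,\eps)\ge d].
\end{equation}
At any constant error $\eta<1$ the bound is $a^{\eps k-O(\sqrt k)}$, which is a strong direct product theorem. Theorem~\ref{thm:tight} shows that~\eqref{eq:quantile} is tight in the worst case, up to a factor depending only on $k$ and the errors. In particular the exponent in~\eqref{eq:threshold} is the best possible. For completeness we also derive the pure-state theorem of~\cite{gkrw} by our method, with its constant 16 lowered to the optimal value 4 (Theorem~\ref{thm:pure}).

As in~\cite{gkrw}, the proof builds a dual solution for the joint semidefinite program out of dual solutions for the single registers. The obstacle noted there is a family of inequalities between noncommuting matrices. We split the dual solutions into rank-one pieces. This leaves an inequality about real functions on the Boolean cube, which follows from Harris's correlation inequality.

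\subsection{Consequences for communication complexity}

State identification was studied in~\cite{gkrw} for the sake of the \emph{simultaneous message passing} (SMP) model. Here each player sees one part of the input and sends a single message to a referee, who must produce the output. We revisit both applications of that paper.

\subsubsection{Quantum messages in place of shared randomness}

In Index Coordination, each of $k$ players has an $n$-bit string, and the last player also has a set of $n/2$ indices. The referee must report an index from that set, together with all $k$ bits at that index. With shared randomness, $O(\log n)$ classical bits per player suffice. With quantum messages but no shared resource, $\Omega(n^{1/3})$ qubits are needed for $k=2$~\cite{gkrw}, and $\Omega(n^{(k-1)/(k+1)})$ in general~\cite{mrv}, both for error below $1/8$. The upper bound in these papers is $O(n^{1-1/k})$, by a classical protocol. It was known to be tight for protocols that may abort but never err~\cite{gkw,mrv}.

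We close this gap for every fixed $k$, up to a logarithmic factor and away from $k-1$ threshold errors. There are explicit numbers $0=\theta_{k+1}<\theta_k<\cdots<\theta_2$ such that at constant error strictly between $\theta_{d+1}$ and $\theta_d$, the quantum complexity lies between $\Omega(n^{1-1/d})$ and $O(n^{1-1/d}\log n)$. For small error the classical protocol is optimal up to a constant factor. With two players this gives $\Theta(\sqrt n)$ for every constant error in $(0,3/8)$, the bound anticipated in~\cite{gkrw}.

For larger error, the measurements that make our product theorem tight give a better protocol. With three players the quantum complexity is $\Theta(n^{2/3})$ at error $1/10$, but $\sqrt n$ up to a logarithm at error $1/3$. For every fixed $k\ge2$ and error below $1/8$, our lower bound has a strictly larger exponent than that of~\cite{mrv}. Their constants are independent of $k$, while ours are not.

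\subsubsection{Quantum messages in place of entanglement}

The second problem of~\cite{gkrw} is a matching problem that takes $O(\log n)$ classical bits when the players share entanglement. They proved that it takes $\Omega((n/\log n)^{1/3})$ qubits when the players share only randomness and the error is below $1/16$. Using Eq.~\eqref{eq:and} in their argument gives $\Omega(n^{1/3})$, for every constant error below $1/4$.

\section{Preliminaries}

\subsection{Notation and three standard facts}

All spaces are finite-dimensional. See~\cite{nc} for background on quantum information and~\cite{vb} for semidefinite programming. For $a=(a_1,\ldots,a_k)\in[0,1]^k$ and $S\subseteq[k]$ we write
\[
a_S=\prod_{j\in S}a_j,\qquad \mu_a(S)=\prod_{j\in S}a_j\prod_{j\notin S}(1-a_j),
\]
so $a_\emptyset=1$. For a family $\cU$ of subsets of $[k]$, let $\mu_a(\cU)=\sum_{S\in\cU}\mu_a(S)$. We use the following facts.

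\medskip\noindent\emph{Cauchy--Schwarz.} For vectors $y_i$, scalars $t_i$ and weights $m_i>0$,
\begin{equation}\label{eq:cs}
\sum_i\frac{|t_i|^2}{m_i}\le1\quad\Longrightarrow\quad
\Big(\sum_it_iy_i\Big)\Big(\sum_it_iy_i\Big)^*\preceq\sum_im_i\,y_iy_i^*.
\end{equation}

\noindent\emph{Douglas's lemma}~\cite{douglas}. If $XX^*\preceq YY^*$, then $X=YC$ for some contraction $C$, that is, some matrix of operator norm at most 1.

\medskip\noindent\emph{Harris's inequality}~\cite{harris}. If $f$ is a nondecreasing and $g$ a nonincreasing real function of $T\subseteq[k]$, then $\Ex[fg]\le\Ex[f]\,\Ex[g]$ for $T$ drawn from any product distribution $\mu_r$.

\subsection{Communication complexity}

The cost of an SMP protocol is the length of its longest message. We write $Q^{\parallel}_\eta(P)$ for the least cost of a protocol with quantum messages that solves the relation $P$ with error at most $\eta$ on every input, using neither shared randomness nor entanglement. If shared randomness is allowed we write $Q^{\parallel,pub}_\eta(P)$. In communication bounds, the implied constants may depend on the number of players and on $\eta$.

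\subsection{Random access codes}

We need a version of Nayak's bound~\cite{nayak}, as extended to predictors in~\cite[Lemma~1]{gkrw}, for labels that need not be independent bits. Entropies are in bits.

\begin{lemma}\label{lem:rac}
Let $Y=(Y_1,\ldots,Y_n)$ be a finite random variable in which no $Y_i$ takes any value with probability more than $\omega$. Let $M$ be a $q$-qubit register whose state depends on $Y$, and let $\cE_i$ be the ensemble with label $Y_i$ and register $M$. For $0\le\eps<1-\omega$,
\[
2(1-\eps-\omega)^2\sum_iD_\eps(\cE_i)\le q+\sum_iH(Y_i)-H(Y).
\]
\end{lemma}

\begin{proof}
Let $B$ be the outcome of a measurement attaining $D_\eps(\cE_i)$. By Holevo's theorem, Pinsker's inequality and convexity, in that order,
\[
I(Y_i:M)\ge I(Y_i:B)\ge2\sum_{b\ne ?}\Pr[B=b]\,\big(\Pr[Y_i=b\mid B=b]-\omega\big)_+^2\ge2(1-\eps-\omega)^2D_\eps(\cE_i).
\]
Strong subadditivity gives $\sum_iH(Y_i\mid M)\ge H(Y\mid M)$, and $H(Y\mid M)\ge H(Y)-q$ because $Y$ is classical. Summing over $i$ proves the lemma.
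\end{proof}

\section{The direct product theorem}

\subsection{Why the errors have to multiply}\label{sec:why}

We begin with the example that dictates the form of the theorem. Let $N\ge2$, $0<e\le1-1/N$ and $0<\lambda\le1/2$. The ensemble $\cH(N,e,\lambda)$ has a label $X$ that is uniform on $N$ values, and its register has two parts. The first is a classical \emph{hint} $Z$, which equals $X$ with probability $1-e$ and is otherwise uniform on the other $N-1$ values. The second is the \emph{weak signal}
\begin{equation}\label{eq:signal}
\ket{\psi_X}=\sqrt{1-\lambda}\,\ket\bot+\sqrt\lambda\,\ket X.
\end{equation}
Given $Z=z$, the label $z$ has probability $1-e$, and no other label is more likely. A measurement can improve on the hint only rarely.

\begin{claim}\label{cl:single}
For $0\le\eps<e$ we have $D_\eps(\cH(N,e,\lambda))\le4\lambda/(\sqrt{1-\eps}-\sqrt{1-e})^2$.
\end{claim}

\begin{proof}
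Fix a measurement with $\pok\ge(1-\eps)p$. As functions of the tuple of vectors $(\psi_x)_x$, both $\sqrt p$ and $\sqrt{\pok}$ are seminorms bounded by $\max_x\|\psi_x\|$. So each changes by at most $\sqrt\lambda$ if we replace every $\ket{\psi_x}$ by $\sqrt{1-\lambda}\,\ket\bot$. After the replacement only the hint depends on $X$, and the new values satisfy $\pok'\le(1-e)p'$. Therefore
$\sqrt{(1-\eps)p}\le\sqrt{\pok}\le\sqrt{(1-e)p}+2\sqrt\lambda$.
\end{proof}

Now take two copies of the pair $\cH=\cH(2,e,\lambda)$. Read the hints $z_1,z_2$, and project the two signals onto the direction of
\[
\ket\phi=(1+e)\sqrt\lambda\,\ket{\bot,\bot}-\sqrt{1-\lambda}\,\big(\ket{1-z_1,\bot}+\ket{\bot,1-z_2}\big).
\]
Answer $z_1z_2$ if the projection succeeds. If $w$ of the two hints are wrong, the inner product of $\phi$ with the signals is $\sqrt\lambda(1-\lambda)(1+e-w)$. For $w\sim\mathrm{Bin}(2,e)$ we have $\Ex[(1+e-w)^2]=1-e^2$, to which the event $w=0$ contributes $(1-e^2)^2$. Hence the conditional error is exactly $e^2$. Since $\|\phi\|^2\le3$, we obtain
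\[
D_{e^2}(\cH\otimes\cH)\ge\lambda/16,\qquad\text{whereas}\qquad D_\eps(\cH)^2=O(\lambda^2)\quad\text{for fixed }\eps<e.
\]
Given $\eps<1/2$ and $\eta>\eps^2$, choose $e\in(\eps,1/2]$ with $e^2\le\eta$ and let $\lambda\to0$. No bound $D_\eta(\cA\otimes\cB)\le C\,D_\eps(\cA)D_\eps(\cB)$ can then hold for all pairs, even if $C$ depends on $\eps$ and $\eta$. As $\eps/2>\eps^2$ for $0<\eps<1/2$, Eq.~\eqref{eq:old} does not extend to mixed states.

For $e=1/2$ the hint is useless, and this is essentially the pure-state example with error $1/4$ in~\cite[Section~3.1]{gkrw}. Seen this way, the error in Eq.~\eqref{eq:old} is also a product, in which the pure register contributes the factor $1/2$.

\subsection{Proof of the direct product theorem}

\begin{theorem}\label{thm:main}
Let $\cE_1,\ldots,\cE_k$ be ensembles, let $\eps=(\eps_1,\ldots,\eps_k)\in[0,1]^k$, and put $a_j=D_{\eps_j}(\cE_j)$. For every nonempty family $\cU$ of subsets of $[k]$ and every $0\le\eta\le\mu_\eps(\cU)$,
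\[
D_\eta(\cE_1\otimes\cdots\otimes\cE_k)\le\max_{S\in\cU}\ \prod_{j\in S}a_j.
\]
\end{theorem}

The families $\{[k]\}$, $\{S:a_S\le t\}$ and $\{S:|S|\ge d\}$ give Eqs.~\eqref{eq:and}, \eqref{eq:quantile} and~\eqref{eq:threshold}, respectively. The proof rests on two claims. The first provides a dual solution for one register.

\begin{claim}\label{cl:dual}
Let $\cE=(\rho_x)$ have $N$ labels, and let $D_\eps(\cE)<b\le1$. There are a number $e$ with $\eps<e\le1-1/N$ and a matrix $G\succeq0$ such that
\[
\rho_x\preceq(1-e)\rho+eG\quad\text{for all }x,\qquad\Tr[G]\le b\,(1-\eps/e).
\]
\end{claim}

\begin{proof}
Consider the semidefinite program
\[
\begin{array}{ll}
\text{maximize}&\sum_x\Tr[E_x(\rho_x-\rho/N)]\\[2pt]
\text{subject to}&E_x\succeq0,\quad\sum_xE_x\preceq I,\quad\sum_x\Tr[E_x\rho]\le b.
\end{array}
\]
The maximum is attained, by a measurement with $p\le b$ and value $\pok-p/N$. Replace the outcome `?' by a uniformly random label just often enough to raise the answering probability to $b$. The new measurement answers correctly with probability $\pok+(b-p)/N$. Since $b>D_\eps(\cE)$, this is less than $(1-\eps)b$. So the value of the program is less than $(1-1/N-\eps)b$.

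The dual program is
\[
\begin{array}{ll}
\text{minimize}&tb+\Tr[Y]\\[2pt]
\text{subject to}&t\ge0,\quad Y\succeq0,\quad\rho_x-\rho/N\preceq t\rho+Y\ \text{ for all }x.
\end{array}
\]
It has the strictly feasible point $t=1$, $Y=2I$, so there is no duality gap. Take a feasible $(t,Y)$ of value less than $(1-1/N-\eps)b$, and set $e=1-1/N-t$. Then $0\le\Tr[Y]<(e-\eps)b$. Hence $e>\eps$, and $G=Y/e$ has the required properties.
\end{proof}

The second claim combines such solutions. We postpone its proof until after that of the theorem.

\begin{claim}\label{cl:tensor}
For $j\in[k]$, let $0<e_j<1$, $0\preceq A_j\preceq R_j$ and $G_j\succeq0$, and suppose that $A_j\preceq(1-e_j)R_j+e_jG_j$. Let $W_S$ be the tensor product with $G_j$ in the positions $j\in S$ and $R_j$ in the other positions. For every family $\cU$ of nonempty subsets of $[k]$,
\begin{equation}\label{eq:tensor}
A_1\otimes\cdots\otimes A_k\preceq\big(1-\mu_e(\cU)\big)W_\emptyset+\sum_{S\in\cU}\mu_e(S)\,W_S.
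\end{equation}
\end{claim}

Tensoring the hypotheses gives the upper bound $\sum_S\mu_e(S)W_S$, so the claim would be immediate if we had $G_j\preceq R_j$. The point is that the terms with $S\notin\cU$ can be replaced by $W_\emptyset$ without this assumption.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a joint measurement with $p>\max_{S\in\cU}a_S$. It suffices to show
\begin{equation}\label{eq:goal}
\pok<\big(1-\mu_\eps(\cU)\big)\,p.
\end{equation}

We first remove every register $j$ with $a_j=1$. A measurement on the other registers can prepare register $j$ itself and discard the $j$th guess. This preserves $p$ and does not decrease $\pok$. Deleting $j$ from the members of $\cU$ preserves $\max_{S\in\cU}a_S$ and does not decrease $\mu_\eps(\cU)$. At least one register remains, because $p\le1$. So we may assume that $a_j<1$ for all $j$.

Choose $b_j\in(a_j,1]$ such that $b_S<p$ for all $S\in\cU$. Enlarging $\cU$ only strengthens~\eqref{eq:goal}, so we may take $\cU=\{S:b_S<p\}$. This family is nonempty, is closed under taking supersets, and does not contain $\emptyset$.

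Apply Claim~\ref{cl:dual} to $\cE_j,\eps_j,b_j$ to obtain $e_j$ and $G_j$, and put $\tau_j=1-\eps_j/e_j>0$. For each tuple $x$ of labels, apply Claim~\ref{cl:tensor} with $A_j$ the member of $\cE_j$ labeled $x_j$, and $R_j$ the sum of all members of $\cE_j$. The right side of~\eqref{eq:tensor} does not depend on $x$. Moreover $\sum_x\Tr[E_xW_\emptyset]=p$, and for $S\in\cU$,
\[
\sum_x\Tr[E_xW_S]\le\Tr[W_S]\le b_S\tau_S<p\,\tau_S.
\]
Taking the trace of~\eqref{eq:tensor} against $E_x$ and summing over $x$ therefore gives
\begin{equation}\label{eq:almost}
\frac{\pok}{p}<1-\mu_e(\cU)+\sum_{S\in\cU}\mu_e(S)\,\tau_S.
\end{equation}

To bound the right side, draw $S\sim\mu_e$, and form $S'\subseteq S$ by keeping each $j\in S$ independently with probability $\eps_j/e_j$. Then $S'\sim\mu_\eps$, and $\tau_S$ is the probability that $S'=\emptyset$ given $S$. So the right side of~\eqref{eq:almost} is the total probability of the two disjoint events ``$S\notin\cU$'' and ``$S\in\cU$ and $S'=\emptyset$''. Each of them implies $S'\notin\cU$, which has probability $1-\mu_\eps(\cU)$. This proves~\eqref{eq:goal}.
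\end{proof}

For Claim~\ref{cl:tensor} we need to split a matrix inequality into rank-one pieces.

\begin{lemma}\label{lem:split}
Let $A,B,G\succeq0$ and $c>0$ satisfy $A\preceq G+cB$. There are finitely many vectors $v_i,w_i,g_i$ and numbers $h_i\in[0,1]$ such that
\[
A=\sum_iv_iv_i^*,\qquad B\succeq\sum_iw_iw_i^*,\qquad G\succeq\sum_ig_ig_i^*,\qquad
v_i=\sqrt{1-h_i}\,g_i+\sqrt{ch_i}\,w_i.
\]
\end{lemma}

\begin{proof}
Douglas's lemma, applied to $A^{1/2}$ and the block row $(G^{1/2}\ \ \sqrt c\,B^{1/2})$, gives
\[
A^{1/2}=G^{1/2}C_1+\sqrt c\,B^{1/2}C_2\qquad\text{with}\qquad C_1^*C_1+C_2^*C_2\preceq I.
\]
Put $H=C_2^*C_2$. The same lemma, applied to the adjoints, gives contractions $K_1,K_2$ with $C_1=K_1(I-H)^{1/2}$ and $C_2=K_2H^{1/2}$. Let $(\xi_i)$ be an orthonormal eigenbasis of $H$, with eigenvalues $h_i$. Set
\[
v_i=A^{1/2}\xi_i,\qquad g_i=G^{1/2}K_1\xi_i,\qquad w_i=B^{1/2}K_2\xi_i.
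\]
The two equalities in the lemma are immediate. Also $\sum_ig_ig_i^*=G^{1/2}K_1K_1^*G^{1/2}\preceq G$, and likewise for $B$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:tensor}]
Put $B_j=R_j-A_j$ and $c_j=(1-e_j)/e_j$. The hypothesis becomes $A_j\preceq G_j+c_jB_j$. Both sides of~\eqref{eq:tensor} are linear in each triple $(A_j,B_j,G_j)$, and the right side is monotone in $B_j$ and $G_j$. By Lemma~\ref{lem:split}, it is enough to prove~\eqref{eq:tensor} when every register has the form
\[
A=vv^*,\qquad R=vv^*+ww^*,\qquad G=gg^*,\qquad v=\sqrt{1-h}\,g+\sqrt{ch}\,w,
\]
where we have suppressed the index $j$. The general case follows by summing over all ways of choosing one piece from each register.

Let $\pi=1/(1+ch)$ and $r=(1-h)\pi\in[0,1]$. Rotate the two vectors $v,w$ to
\[
u:=\sqrt{1-\pi}\,v+\sqrt\pi\,w\qquad\text{and}\qquad\sqrt\pi\,v-\sqrt{1-\pi}\,w=\sqrt\pi\,\big(v-\sqrt{ch}\,w\big)=\sqrt r\,g.
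\]
Then
\begin{equation}\label{eq:normal}
R=uu^*+r\,gg^*,\qquad v=\sqrt{1-\pi}\,u+\sqrt{\pi r}\,g,\qquad\pi=e+(1-e)r.
\end{equation}
The last identity holds because $e+(1-e)r=e(1+cr)=e(1+c)\pi=\pi$. From now on we regard $u_j,g_j,r_j$ as free parameters, which define $R_j,v_j,\pi_j$ through~\eqref{eq:normal}. By continuity we may assume $0<r_j<1$.

For $T\subseteq[k]$, let $y_T$ be the tensor product with $g_j$ in the positions $j\in T$ and $u_j$ elsewhere. Expanding~\eqref{eq:normal} gives
\[
v_1\otimes\cdots\otimes v_k=\sum_T\sqrt{\mu_\pi(T)\,r_T}\;y_T,\qquad
W_S=\sum_{T\supseteq S}\frac{r_T}{r_S}\,y_Ty_T^*.
\]
Let $m=1-\mu_e(\cU)$, which is positive since $\emptyset\notin\cU$, and define
\[
L_0(T)=\sum_{S\subseteq T,\ S\notin\cU}\frac{\mu_e(S)}{r_S},\qquad
L_1(T)=\sum_{S\subseteq T,\ S\in\cU}\frac{\mu_e(S)}{r_S}.
\]
The right side of~\eqref{eq:tensor} equals $\sum_Tr_T\,(m+L_1(T))\,y_Ty_T^*$. By~\eqref{eq:cs}, it remains to prove the scalar inequality
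\begin{equation}\label{eq:scalar}
\sum_T\frac{\mu_\pi(T)}{m+L_1(T)}\le1.
\end{equation}

The last identity of~\eqref{eq:normal} gives $\pi_j/r_j=1-e_j+e_j/r_j$ and $(1-\pi_j)/(1-r_j)=1-e_j$. Hence
\[
L_0(T)+L_1(T)=\prod_{j\in T}\Big(1-e_j+\frac{e_j}{r_j}\Big)\prod_{j\notin T}(1-e_j)=\frac{\mu_\pi(T)}{\mu_r(T)}.
\]
Now draw $T\sim\mu_r$. Since $\Pr[S\subseteq T]=r_S$, we have $\Ex[L_0]=m$. The function $L_0$ is nondecreasing and $1/(m+L_1)$ is nonincreasing. By Harris's inequality, the left side of~\eqref{eq:scalar} is
\[
\Ex\Big[\frac{L_0}{m+L_1}\Big]+\Ex\Big[\frac{L_1}{m+L_1}\Big]
\le\Ex\Big[\frac{m}{m+L_1}\Big]+\Ex\Big[\frac{L_1}{m+L_1}\Big]=1.\qedhere
\]
\end{proof}

A tail bound turns the theorem into a strong direct product theorem.

\begin{corollary}
Let $0\le\eps\le1$, $0<a\le1$ and $0\le\eta<1$. If $D_\eps(\cE_j)\le a$ for all $j\in[k]$, then
\[
D_\eta(\cE_1\otimes\cdots\otimes\cE_k)\le a^{\eps k-\Delta},\qquad\text{where }\Delta=\sqrt{\tfrac k2\ln\tfrac1{1-\eta}}.
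\]
\end{corollary}

\begin{proof}
By Hoeffding's inequality, the family $\{S:|S|\ge\eps k-\Delta\}$ has measure at least $1-\exp(-2\Delta^2/k)=\eta$.
\end{proof}

\subsection{The bound is tight at every error}

We now generalize the measurement of Section~\ref{sec:why}. The idea is to keep only some terms in the orthogonal expansion of the indicator function of a point. A truncation of this kind also underlies van Dam's oracle interrogation algorithm~\cite{vandam}.

Fix alphabets $\Sigma_1,\ldots,\Sigma_k$, numbers $e_j\in(0,1)$, and a family $\cD$ of subsets of $[k]$ with $\emptyset\in\cD$. For $x,z\in\prod_j\Sigma_j$ define
\[
f_z(x)=\sum_{S\in\cD}\ \prod_{j\in S}\Big(\frac{\mathbf 1[x_j=z_j]}{1-e_j}-1\Big).
\]
Let $\ket{\Psi_x}$ be the tensor product of the weak signals~\eqref{eq:signal} for $x_1,\ldots,x_k$, with strengths $\lambda_1,\ldots,\lambda_k\in(0,1/2]$.

\begin{lemma}\label{lem:filter}
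\begin{enumerate}
\item There is a measurement that, on $\ket{\Psi_x}$, outputs each $z$ with probability $\kappa f_z(x)^2$ and otherwise outputs `?'. Here $\kappa=\gamma\min_{S\in\cD}\lambda_S$, and $\gamma>0$ depends only on $k$, the $|\Sigma_j|$ and the $e_j$.
\item If $X_1,\ldots,X_k$ are independent and $\Pr[X_j=z_j]=1-e_j$, then $\Ex[f_z(X)^2]\ge1$ and
\[
\Pr[X=z]\,f_z(z)^2=\mu_e(\cD)\,\Ex[f_z(X)^2].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z$ and write $\chi_j(x_j)=\mathbf 1[x_j=z_j]/(1-e_j)-1$. For $S\in\cD$, form the tensor product with $\lambda_j^{-1/2}\sum_{y\in\Sigma_j}\chi_j(y)\ket y$ in the positions $j\in S$ and $(1-\lambda_j)^{-1/2}\ket\bot$ elsewhere. Let $\phi_z$ be the sum of these vectors. Then $\inp{\phi_z}{\Psi_x}=f_z(x)$. By the triangle inequality, $\sum_z\|\phi_z\|^2\le1/\kappa$ for a suitable $\gamma$ as in the statement. The operators $E_z=\kappa\,\phi_z\phi_z^*$ prove the first part.

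The variables $\chi_j(X_j)$ are independent, with mean 0 and second moment $e_j/(1-e_j)=\chi_j(z_j)$. So the terms of $f_z$ are orthogonal, and
\[
\Ex[f_z(X)^2]=f_z(z)=\sum_{S\in\cD}\prod_{j\in S}\frac{e_j}{1-e_j}=\frac{\mu_e(\cD)}{\Pr[X=z]}.
\]
The term $S=\emptyset$ equals 1. The second part follows.
\end{proof}

\begin{theorem}\label{thm:tight}
For all $k$, $\eps\in[0,1)^k$ and $\eta\in(0,1]$ there is a constant $\gamma'>0$ with the following property. For all $a_1,\ldots,a_k\in(0,1]$ there are ensembles with $D_{\eps_j}(\cE_j)\le a_j$ and
\[
D_\eta(\cE_1\otimes\cdots\otimes\cE_k)\ge\gamma'\min_{\cU:\ \mu_\eps(\cU)\ge\eta}\ \max_{S\in\cU}\,a_S.
\]
Whenever $\eps_j<1/2$, the ensemble $\cE_j$ can be taken to be a pair.
\end{theorem}

\begin{proof}
Let $N_j\ge2$ be the least integer with $\eps_j<1-1/N_j$. Choose $e_j\in(\eps_j,1-1/N_j]$ so close to $\eps_j$ that each of the finitely many families with $\mu_\eps$-measure below $\eta$ also has $\mu_e$-measure below $\eta$. These choices do not depend on $a$. Let $\cE_j=\cH(N_j,e_j,\lambda_j)$, where $\lambda_j=a_j(\sqrt{1-\eps_j}-\sqrt{1-e_j})^2/4$. By Claim~\ref{cl:single}, $D_{\eps_j}(\cE_j)\le a_j$.

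Let $t$ be the minimum in the statement, and let $\cD=\{S:a_S\ge t\}$, which contains $\emptyset$. By the minimality of $t$, the complement of $\cD$ has $\mu_\eps$-measure below $\eta$. Hence $\mu_e(\cD)>1-\eta$. Read the hints $z$, apply the measurement of Lemma~\ref{lem:filter} to the signals, and answer only if its outcome equals $z$. Given the hints, the labels are distributed as in the second part of the lemma. So we answer with probability at least $\kappa\ge\gamma't$, for a suitable $\gamma'$, and an answer is correct with conditional probability $\mu_e(\cD)$.
\end{proof}

\subsection{The case of one pure register}

For a pure pair, the factor $1/2$ in Eq.~\eqref{eq:old} is a limiting case: $D_{1/2}$ equals 1 for every pair, so substituting $\eps_1=1/2$ in Eq.~\eqref{eq:and} does not recover it. Lemma~\ref{lem:split} gives a short direct proof, which improves the constant 16 of~\cite[Theorem~1]{gkrw}.

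\begin{theorem}\label{thm:pure}
Let $\cA$ be a pair of pure states given by unit vectors $\alpha_0,\alpha_1$, let $\delta=\sqrt{1-|\inp{\alpha_0}{\alpha_1}|^2}$, let $\cB$ be any pair, and let $0\le\eps<1/2$. Then
\[
D_{\eps/2}(\cA\otimes\cB)\le4\,\delta^2D_\eps(\cB).
\]
No constant smaller than 4 works for all such $\eps$.
\end{theorem}

\begin{proof}
Write $\cB=(\sigma_0,\sigma_1)$. First suppose $D_\eps(\cB)<1$, and take any $b\in(D_\eps(\cB),1]$. Claim~\ref{cl:dual} gives $e\le1/2$ and $G$ with $\sigma_y\preceq G+c\,\sigma_{1-y}$, where $c=(1-e)/e\ge1$. Fix $x,y$, and write $\alpha_x=t\,\alpha_{1-x}+\zeta_x$ with $|t|\le1$ and $\|\zeta_x\|=\delta$. Each piece $(v,w,g,h)$ given by Lemma~\ref{lem:split} satisfies
\[
\alpha_x\otimes v=\sqrt{1-h}\;\zeta_x\otimes g+t\,\alpha_{1-x}\otimes v+\sqrt{ch}\;\alpha_x\otimes w-t\sqrt{ch}\;\alpha_{1-x}\otimes w.
\]
Apply~\eqref{eq:cs} with weight $(1+2c)/(2c)\le3/2$ on the first vector and $1+2c$ on each of the others. Its hypothesis holds because $2c(1-h)+1+2ch=1+2c$. Summing over the pieces, the members $\rho_{xy}=\frac12\alpha_x\alpha_x^*\otimes\sigma_y$ of $\cA\otimes\cB$ satisfy
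\[
\rho_{xy}\preceq\tfrac34\,\zeta_x\zeta_x^*\otimes G+(1+2c)(\rho-\rho_{xy}).
\]
Every measurement thus has $\pok\le\frac32\delta^2\Tr[G]+(1+2c)(p-\pok)$. Add $p-\pok$ to both sides and use $2+2c=2/e$. If $p-\pok\le\eps p/2$, we get $p\le\frac32\delta^2b(1-\eps/e)+(\eps/e)p$. So $p\le\frac32\delta^2b$, and we let $b$ tend to $D_\eps(\cB)$.

Now suppose $D_\eps(\cB)=1$. Removing the second register as in the proof of Theorem~\ref{thm:main}, it suffices to show $D_{1/4}(\cA)\le4\delta^2$. Up to phases, the two states are $\cos\vartheta\,\ket0\pm\sin\vartheta\,\ket1$ with $\delta=\sin2\vartheta$. For a measurement with conditional error at most $1/4$, let $u_i=\bra i(E_0+E_1)\ket i\le1$. Then $p=u_0\cos^2\vartheta+u_1\sin^2\vartheta\ge u_0u_1$, and by Cauchy--Schwarz
\[
p/2\le2\pok-p=\delta\,\mathrm{Re}\,\bra0(E_0-E_1)\ket1\le\delta\sqrt{u_0u_1}\le\delta\sqrt p.
\]
Hence $p\le4\delta^2$.

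For optimality, let $\cB$ consist of orthogonal states and let $\delta=1-\eps$. The best measurement for $\cA$ that always answers has error $(1-\delta)/2=\eps/2$. So $D_{\eps/2}(\cA\otimes\cB)=1$, while $\delta^2D_\eps(\cB)\to1/4$ as $\eps\to1/2$.
\end{proof}

\section{The quantum cost of coordination depends on the error}

\subsection{The problem}

For $k\ge2$ and even $n$, the relation $\IC_{k,n}$ of~\cite{mrv} is defined as follows. The case $k=2$ is the problem $P_1$ of~\cite{gkrw}.
\begin{quote}
{\bf Input of player $j<k$:} a string $x^j\in\{0,1\}^n$\\
{\bf Input of player $k$:} strings $x^k,s\in\{0,1\}^n$, where $s$ has exactly $n/2$ ones\\
{\bf Goal:} output $(i,x^1_i,\ldots,x^k_i)$ for any $i$ with $s_i=1$
\end{quote}
Toss $k-1$ fair coins and one coin that shows heads with probability $3/4$. Let $\theta_d$ be the probability of at least $d$ heads. Thus $\theta_{k+1}=0$ and $\theta_k=3/2^{k+1}$. For $k=3$, for example, $\theta_3=3/16$ and $\theta_2=5/8$.

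\begin{theorem}\label{thm:ic}
Fix $k\ge2$ and $\eta\in(0,1)$. If $\theta_{d+1}<\eta<\theta_d$ for some $2\le d\le k$, then
\[
\Omega(n^{1-1/d})\le Q^\parallel_\eta(\IC_{k,n})\le O(n^{1-1/d}\log n).
\]
If $\eta<\theta_k$, then $Q^\parallel_\eta(\IC_{k,n})=\Theta(n^{1-1/k})$. If $\eta>\theta_2$, then $Q^\parallel_\eta(\IC_{k,n})=O(\log n)$.
\end{theorem}

To compare with~\cite{mrv}, note that with probability at least $3/16$ the biased coin and a strict majority of the fair coins show heads. So for $\eta<3/16$ the lower bound applies with some $d>(k+1)/2$, and then $1-1/d>(k-1)/(k+1)$.

\subsection{Upper bound with weak signals}

The bound $O(n^{1-1/k})$ holds for every constant positive error, by the classical protocol of~\cite{gkrw,mrv}. It remains to give, for $1\le d\le k$ and $\eta>\theta_{d+1}$, a protocol of cost $O(n^{1-1/d}\log n)$.

Let $y^j_i=x^j_i$ for $j<k$, and $y^k_i=(s_i,x^k_i)$. Write $y_i=(y_i^1,\ldots,y_i^k)\in\{0,1\}^{k+1}$. Let $\Lambda$ be a large constant and $\lambda=(\Lambda/n)^{1/d}$, which is at most $1/2$ for large $n$. For the moment ignore the cost, and let player $j$ send the $n$ weak signals of strength $\lambda$ for $y^j_1,\ldots,y^j_n$.

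For each $i$, the referee applies the measurement of Lemma~\ref{lem:filter} to the $k$ signals at position $i$, with
\[
e=(\tfrac12,\ldots,\tfrac12,\tfrac34),\qquad\cD=\{S:|S|\le d\},\qquad\kappa=\gamma\Lambda/n.
\]
Call $i$ a \emph{candidate} if the outcome is a string $z$ whose $s$-bit is 1. The referee picks a candidate uniformly at random and outputs it with the other $k$ bits of its $z$. If there is no candidate, the output is arbitrary. A candidate leads to a correct output exactly when $z=y_i$.

Here $f_z(y)=F(z\oplus y)$ for a fixed function $F$. Put $\Phi=\sum_uF(u)^2$. The second part of Lemma~\ref{lem:filter}, with uniform $X$, gives $\Phi\ge1$ and $F(0)^2=(1-\theta_{d+1})\Phi$. An index with $s_i=1$ becomes a candidate with probability $\kappa\sum F(u)^2$, the sum being over the $u$ whose $s$-bit is 0. For an index with $s_i=0$ the sum is over the remaining $u$. There are $n/2$ indices of each kind. So on every input the expected number of candidates is
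\[
\nu=\kappa n\Phi/2\ge\gamma\Lambda/2,
\]
and the expected number of correct candidates is $\kappa nF(0)^2/2=(1-\theta_{d+1})\nu$. Both counts are sums of independent indicators, with variance at most $\nu$. By Chebyshev's inequality, both are within $\nu^{2/3}$ of their means except with probability $2\nu^{-1/3}$. The error is therefore at most $\theta_{d+1}+O(\Lambda^{-1/3})$.

We shorten the messages in the way that Arrazola and L\"utkenhaus~\cite{al} treat coherent-state fingerprints. In each message, the expected number of positions not in state $\ket\bot$ is $\lambda n$. The player sends instead the normalized projection of the message onto the span of the basis states with at most $m=\lceil\Lambda\lambda n\rceil$ such positions. By Markov's inequality, this changes the message by at most $\Lambda^{-1/2}$ in trace distance. The subspace does not depend on the input and has dimension at most $(4n+1)^m$. So $O(m\log n)=O(n^{1-1/d}\log n)$ qubits suffice. The error grows by at most $k\Lambda^{-1/2}$, and is below $\eta$ when $\Lambda$ is large enough.

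\subsection{Lower bound from the direct product theorem}

We follow the plan of~\cite[Section~4.3]{gkrw}, except that we choose $s$ at random. This is what makes the thresholds match those of the protocol.

Let $2\le d\le k$, and consider a protocol of cost $q\ge1$ and error $\eta<\theta_d$. Fix $\eta'\in(\eta,\theta_d)$, and let $\cU=\{S:|S|\ge d\}$. Choose a constant $\beta\in(0,1/4)$ so small that
\[
\eps=(\tfrac12-\beta,\ldots,\tfrac12-\beta,\tfrac34-\beta)\qquad\text{satisfies}\qquad\mu_\eps(\cU)\ge\eta'.
\]
Take the strings $x^1,\ldots,x^k$ independent and uniform. For $j<k$, let $\cE_{ji}$ be the ensemble whose label is $x^j_i$ and whose register is the message of player $j$. Put $a_{ji}=D_{\eps_j}(\cE_{ji})$. Lemma~\ref{lem:rac} gives $\sum_ia_{ji}=O(q)$. By Markov's inequality there are a set $L$ of at least $(1-\beta)n$ indices and a number $\lambda=O(q/n)$ such that $a_{ji}\le\lambda$ for all $i\in L$ and $j<k$.

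Let the support of $s$ be a uniformly random subset of $L$ of size $n/2$, independent of the other strings. For $i\in L$, let $\cE_{ki}$ have the label $(s_i,x^k_i)$, with the message of player $k$ as its register. Put $a_{ki}=D_{\eps_k}(\cE_{ki})$. Each value of this label has probability at most $1/(4(1-\beta))\le1/4+\beta/2$, whereas $1-\eps_k=1/4+\beta$. The standard estimate $\binom\ell m\ge2^{\ell H(m/\ell)}/(\ell+1)$ shows that the entropies of these labels add up to at most their joint entropy plus $\log(n+1)$. So Lemma~\ref{lem:rac} gives
\[
\sum_{i\in L}a_{ki}=O(q+\log n).
\]

Let $p_i$ be the probability that the referee outputs the index $i$. Call $i\in L$ \emph{good} if $p_i>0$ and the error conditioned on this event is at most $\eta'$. Outputs with $i\notin L$ are always wrong, so the good indices have total probability at least $1-\eta/\eta'$.

Fix a good $i$. Read an output $(i,b_1,\ldots,b_k)$ as the guess $(b_1,\ldots,b_{k-1},(1,b_k))$, and any other output as `?'. The guess is right exactly when the output is valid. The players have independent inputs and share nothing, so this is a measurement for $\cE_{1i}\otimes\cdots\otimes\cE_{ki}$. By Theorem~\ref{thm:main},
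\[
p_i\le\max_{|S|=d}\ \prod_{j\in S}a_{ji}\le(\lambda+a_{ki})\,\lambda^{d-1}.
\]
Summing over the good indices gives
\[
1-\frac\eta{\eta'}\le O\Big((q+\log n)\Big(\frac qn\Big)^{d-1}\Big).
\]
Since $d\ge2$, it follows that $q=\Omega(n^{1-1/d})$. This completes the proof of Theorem~\ref{thm:ic}.

\paragraph{Remark.} Classical private-coin protocols need $\Omega(n^{1-1/k})$ bits at every constant error $\eta<1/2$. So for $\theta_k<\eta<1/2$, quantum messages give a polynomial saving. To see the classical bound, fix $\eps\in(\eta,1/2)$ and let $a_{ji}$ be the value of $D_\eps$ for the bit $x^j_i$ and the message of player $j$. Fix $s$ to select $n/2$ indices on which $a_{ji}=O(q/n)$ for all $j<k$. Say that player $j$ \emph{reveals} $i$ if, given the message, some value of $x^j_i$ has probability at least $1-\eps$. This happens with probability at most $a_{ji}$, independently for different players. By Markov's inequality, with probability at least $1-\eta/\eps$ the output has posterior probability at least $1-\eps$ of being valid. In that case every player reveals its index. Hence $1-\eta/\eps\le\sum_{i:s_i=1}\prod_ja_{ji}=O(q^k/n^{k-1})$.

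\section{Replacing entanglement takes $\Omega(n^{1/3})$ qubits}

\subsection{The problem}

The relation $P_2$ of~\cite{gkrw} is defined for $n$ a power of 2.
\begin{quote}
{\bf Alice's input:} a perfect matching $M$ on $[n]$, and a bit $x_e$ for every edge $e\in M$\\
{\bf Bob's input:} a string $y\in\{0,1\}^n$\\
{\bf Goal:} output an edge $e=\{i,j\}\in M$ together with $x_e$ and $y_i\oplus y_j$
\end{quote}
That paper solves it with $O(\log n)$ classical bits and shared entanglement, and also with $O(n^{1/3}\log n)$ qubits and shared randomness.

\begin{theorem}
For every fixed $\eta<1/4$ we have $Q^{\parallel,pub}_\eta(P_2)=\Omega(n^{1/3})$.
\end{theorem}

\subsection{Lower bound}

The input distribution and the forest argument below are those of~\cite[Section~5.3]{gkrw}. The gain comes from bounding a sum of identification probabilities on Alice's side, instead of a sum of squared trace distances.

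Take $n/2$ edge-disjoint perfect matchings. Let $M$ be a uniformly random one of them, and let $x$ and $y$ be uniform. Given a protocol of cost $q\ge1$, fix its shared randomness so that the average error is at most $\eta$. Fix $\eps<1/2$ with $\eps^2>\eta$. For an edge $e=\{i,j\}$ of one of the matchings, condition on $M$ being that matching. Let $a_e$ be the value of $D_\eps$ for the label $x_e$ and Alice's message. Let $b_e$ be the value for the label $y_i\oplus y_j$ and Bob's message. Let $p_e$ be the probability that the referee outputs $e$.

Lemma~\ref{lem:rac}, applied to each matching, gives $\sum_ea_e=O(qn)$. Order the $b_e$ as $b_{(1)}\ge b_{(2)}\ge\cdots$. Any $t$ edges touch at least $\sqrt{2t}$ vertices, so they contain a forest with at least $\sqrt{t/2}$ edges. The parities of $y$ along a forest are independent and uniform. Lemma~\ref{lem:rac} then gives $b_{(t)}=O(q/\sqrt t)$.

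Call $e$ good if $p_e>0$ and the error, conditioned on its matching and on the output edge being $e$, is at most $\eps^2$. By Markov's inequality, $\frac2n\sum_{\text{good }e}p_e\ge1-\eta/\eps^2$. By Eq.~\eqref{eq:and}, $p_e\le a_eb_e$ for good $e$. We use $a_e\le1$ on the first $qn$ edges in the order (or on all edges, if there are fewer), and $b_e=O(q/\sqrt{qn})$ on the rest. This gives
\[
\Omega(n)\le\sum_ea_eb_e\le\sum_{t\le qn}O\Big(\frac q{\sqrt t}\Big)+O\Big(\frac q{\sqrt{qn}}\Big)\sum_ea_e=O\big(q^{3/2}n^{1/2}\big),
\]
and so $q=\Omega(n^{1/3})$.

\section{Conclusion and future work}

For any fixed number of registers and fixed errors, Theorems~\ref{thm:main} and~\ref{thm:tight} determine up to a constant factor how large the joint identification probability can be, given bounds on the individual ones. The full product bound holds when the joint error is at most the product of the individual errors, and fails beyond that point. The same thresholds govern the quantum complexity of Index Coordination.

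Several questions remain. The constant in Theorem~\ref{thm:tight} depends on $k$, so it does not give the best exponential rate when $a$ is fixed and $k$ grows. In Theorem~\ref{thm:ic} we do not know whether the factor $\log n$ is needed for $2\le d<k$, nor the complexity at error exactly $\theta_d$. Finally, a factor $\log n$ still separates the upper and lower bounds for $P_2$.

\begin{thebibliography}{99}

\bibitem{al} J.~M. Arrazola and N.~L\"utkenhaus. Quantum fingerprinting with coherent states and a constant mean number of photons. \emph{Physical Review A}, 89:062305, 2014. arXiv:1309.5005.

\bibitem{vandam} W.~van Dam. Quantum oracle interrogation: Getting all information for almost half the price. In \emph{Proceedings of 39th IEEE FOCS}, 1998.

\bibitem{douglas} R.~G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proceedings of the American Mathematical Society}, 17:413--415, 1966.

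\bibitem{gkrw} D.~Gavinsky, J.~Kempe, O.~Regev, and R.~de Wolf. Bounded-error quantum state identification and exponential separations in communication complexity. In \emph{Proceedings of 38th ACM STOC}, 2006. Numbering refers to arXiv:quant-ph/0511013.

\bibitem{gkw} D.~Gavinsky, J.~Kempe, and R.~de Wolf. Quantum communication cannot simulate a public coin. arXiv:quant-ph/0411051, 2004.

\bibitem{gmrb} T.~Gupta, S.~Murshid, V.~Russo, and S.~Bandyopadhyay. Optimal discrimination of quantum sequences. arXiv:2409.08705, 2024.

\bibitem{hakim} D.~Ha and J.~S. Kim. Factorizability of optimal quantum sequence discrimination under maximum-confidence measurements. arXiv:2510.20311, 2025.

\bibitem{harris} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem{mrv} P.~Montealegre, I.~Rapaport, and J.~Valenzuela. On the limits of quantum multiparty simultaneous communication. arXiv:2609.10289, 2026.

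\bibitem{nayak} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. In \emph{Proceedings of 40th IEEE FOCS}, 1999.

\bibitem{nc} M.~A. Nielsen and I.~L. Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2000.

\bibitem{vb} L.~Vandenberghe and S.~Boyd. Semidefinite programming. \emph{SIAM Review}, 38:49--95, 1996.

\end{thebibliography}

\end{document}
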